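# A Near-Optimal Spectral Upper Bound on the K-Way Ratio Cut

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sum of the $k$ smallest Laplacian eigenvalues bounds the $k$-way ratio cut from below. This paper asks how large the ratio cut can be when all the eigenvalues are known. Call a subsequence of the spectrum a chain if it spreads out at least as fast as the spectrum of a path, within a polylogarithmic tolerance. We prove that a connected graph can have a large ratio cut only if its spectrum splits into long chains. Conversely, from such splittings we build a tree, with weights on its vertices and edges, that matches both the given eigenvalues and the bound within polylogarithmic factors. All logarithms are of $n\lambda_n/\lambda_2$. For two parts we also prove, with an absolute constant, that a gap anywhere in the nonzero spectrum improves Cheeger's inequality by the factor $\sqrt{\lambda_l/\lambda_{l+1}}$, however large $l$ is.**

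***Index Terms*—Multiway partitioning, ratio cut, Laplacian spectrum, Cheeger inequality, cospectral graphs.**

## I. Introduction

Chan, Schlag, and Zien [1] extended the ratio-cut metric to $k$ parts and showed that its optimum $\mathrm{rc}_k$ is at least $\lambda_1+\cdots+\lambda_k$. They also proposed reading the structure of a graph from its spectrum. Their index, an eigenvalue sum divided by $\lambda_{25}$, was supported by experiments. The proposal leaves a basic question open: exactly what does a list of eigenvalues say about the best partition?

The available answers fall into three groups. Here $\phi_k$ is the least value of the worst cut ratio among $k$ disjoint sets, and $C$ always denotes an absolute constant.

1) *One small eigenvalue*—Cheeger's inequality gives $\mathrm{rc}_2\le C\sqrt{\lambda_2\lambda_n}$ [2]. The higher-order inequalities of [3], [4] were recently sharpened by Li [5] to $\phi_k\le C\sqrt{\lambda_k\lambda_n\log(k+1)}$.

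2) *Two eigenvalues*—Kwok, Lau, Lee, Oveis Gharan, and Trevisan [6] proved $\mathrm{rc}_2\le Cl\lambda_2\sqrt{\lambda_n/\lambda_l}$ for every $l\ge2$. They also bounded $\phi_{k/2}$ by $(l/k)\lambda_k\sqrt{\lambda_n/\lambda_l}$, up to logarithms of $k$. This is the closest earlier work. Clustering under a gap directly after $\lambda_k$ is analyzed in [7].

3) *The whole spectrum*—Cospectral graphs can have different isoperimetric numbers [8], so the spectrum does not determine the answer exactly.

The inequalities above are tight on particular examples, but they can all be polynomially far from the best bound for a given spectrum. Let $L=\log_2(n\lambda_n/\lambda_2)$, which is $O(\log n)$ for unweighted graphs. Three main results are presented:

1) an upper bound $\mathrm{rc}_k\le CL^2(\Phi_2+\cdots+\Phi_k)$ for every connected graph, where each $\Phi_i$ depends on the spectrum alone (Theorem 1) and is approximated within a power of $L$ by a simple recursion (Theorem 4);

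2) a converse: for every list of eigenvalues and every $k$, some tree with vertex sizes has these eigenvalues within a factor $CL^4$ and attains the bound within a factor $CL^3$ (Theorem 3); and

3) the inequality $\mathrm{rc}_2\le C\sqrt{\lambda_2\lambda_n\,\lambda_l/\lambda_{l+1}}$ for every $2\le l<n$, with no logarithmic loss (Theorem 5).

## II. Problem Formulation

Let $G$ be a connected graph on a set $V$ of $n\ge2$ vertices, with edge weights $a_{xy}\ge0$ and vertex sizes $m_x>0$. Unit sizes give the metric of [1], and sizes equal to the degrees give the normalized cut.

Write $|S|=\sum_{x\in S}m_x$. Let $E(S)$ be the weight of the edges leaving $S$, and call $E(S)/|S|$ the *ratio* of a nonempty set $S$. Define

$$\mathrm{rc}_k=\min\sum_{h=1}^k\frac{E(P_h)}{|P_h|},\qquad \phi_k=\min\max_{h\le k}\frac{E(S_h)}{|S_h|}.$$

The first minimum is over partitions into $k$ nonempty parts. The second is over families of $k$ disjoint nonempty sets.

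Inner products and norms are weighted by the sizes. The *Laplacian* is

$$(Qf)_x=\frac1{m_x}\sum_y a_{xy}(f_x-f_y).$$

It has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ and orthonormal eigenvectors $v_i$, and $E(S)=\langle 1_S,Q1_S\rangle$. The largest ratio of a single vertex lies between $\lambda_n/2$ and $\lambda_n$. For $s>0$, the operator $R_s=s(s+Q)^{-1}$ is stochastic, self-adjoint, and positive definite.

Fix a *tolerance* $A\ge1$. A *chain* is a set of indices $2\le i_1<\cdots<i_\ell$ whose eigenvalues $\mu_p=\lambda_{i_p}$ satisfy

$$\left(\frac qp\right)^2\le A\,\frac{\mu_q}{\mu_p}\qquad\text{for all }p\le q. \tag{1}$$

Its *value* is $\ell\mu_1$. The model is a path with $\ell$ edges. Its $p$th nonzero eigenvalue is of order $(p/\ell)^2$, and its ratio cut is of order $\ell\mu_1$. For $2\le k\le n$, define

$$\Phi_k^A=\max\ \min\ (\text{value of a chain}), \tag{2}$$

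where the maximum is over all partitions of $\{k,\dots,n\}$ into chains and the minimum is over the chains of the partition. Single indices are chains, so $\Phi_k^A\ge\lambda_k$. Also, $\Phi_k^A$ is nondecreasing in $A$.

## III. A Spectral Upper Bound

This section shows that a graph without good cuts must have chains in its spectrum. The level sets of a slowly varying function define a measure on the eigenvalues. A martingale inequality shows that this measure is shaped like a chain, and a matching argument turns the measures into disjoint chains.

### A. From the Sum to the Worst Ratio

*Lemma 1:* For $2\le k\le n$,
$$\sum_{i=2}^k\phi_i\le \mathrm{rc}_k\le96\sum_{i=2}^k\phi_i .$$

*Proof:* In any partition, the $i$th smallest ratio is at least $\phi_i$. This gives the first inequality.

For the second, let $\beta_j=4^j\phi_2$ for $j\ge0$, and let $q_j$ be the largest $i\le k$ with $\phi_i\le\beta_j$. Starting from the family $\{V\}$ and $q_{-1}=1$, we build $q_j$ disjoint sets of ratio at most $6\beta_j$.

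Suppose the previous family is given. Replace each member $X$ by a subset of least ratio. All ratios are then at most $\alpha=3\beta_j/2$. Take $q_j$ disjoint sets of ratio at most $\beta_j$, and let $Y$ be one of them.

Let $e_X$ be the weight between $X\cap Y$ and $X\setminus Y$, and let $e'_X$ be the weight between $X\cap Y$ and $V\setminus X$. We have $E(X\setminus Y)=E(X)-e'_X+e_X$, and no subset of $X$ has smaller ratio than $X$. Hence $e'_X\le e_X+\alpha|X\cap Y|$.

Cut $Y$ into the pieces $X\cap Y$ and a remainder $Y_0$ outside the family. Their cut weights sum to at most

$$\sum_X(e_X+2e'_X)+\text{weight}(Y_0,V\setminus Y)\le3E(Y)+2\alpha|Y|\le6\beta_j|Y|.$$

So each $Y$ contains a nonempty piece of ratio at most $6\beta_j$. Choose one piece from each $Y$.

We may add a piece that lies outside the family. We may also replace a member by $z\ge2$ of the pieces inside it. Using all such moves would give at least $q_j$ sets, so we can reach exactly $q_j$ sets with at most $2(q_j-q_{j-1})$ pieces. The sum of the ratios grows by at most $12\beta_j(q_j-q_{j-1})$.

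Since $\phi_i\ge\beta_j/4$ for $q_{j-1}<i\le q_j$, we end with $k$ sets whose ratios sum to at most $48\sum_i\phi_i$. Add the unused vertices to the largest set. Its new ratio is at most the sum of the other ratios. □

### B. Measures on the Spectrum

We use Li's theorem [5] in the following form. In a weighted graph whose $l$th smallest normalized Laplacian eigenvalue is $\theta$, there are $l$ disjoint nonempty sets, each with cut weight at most $C\sqrt{\theta\log(l+1)}$ times its total degree.

The next lemma smooths the indicators of such sets, a device familiar from proofs of Buser's inequality [9].

*Lemma 2:* There is an absolute constant $C_0\ge1$ with the following property. For $2\le l\le n$ and $s=C_0L\lambda_l$, there are $l$ functions $h:V\to[0,1]$ with disjoint nonempty supports $U$ such that

$$\|h\|_1\ge|U|/4,\qquad Qh\le s1_U. \tag{3}$$

*Proof:* Form a graph on $V\times\{0,1\}$ by joining $(x,0)$ to $(y,1)$ with weight $m_xR_s(x,y)$. Its degrees are the $m_x$, and its $l$th normalized eigenvalue is at most $\lambda_l/s$. For large $C_0$, Li's theorem gives $l$ disjoint sets of conductance at most $1/4$.

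Let $S^0,S^1\subseteq V$ be the two layers of one such set, and put $u=(1_{S^0}+1_{S^1})/2$. The $l$ functions $u$ sum to at most 1. Since $R_s$ is positive definite,

$$\langle u,R_su\rangle\ge\langle1_{S^0},R_s1_{S^1}\rangle\ge\tfrac34\|u\|_1.$$

Put $g=R_su$ and $h=(2g-1)_+$. The functions $g$ also sum to at most 1, so the supports $U=\{g>1/2\}$ are disjoint. Moreover,

$$|U|\le2\|u\|_1,\qquad \|h\|_1\ge\langle u,2g-1\rangle\ge\|u\|_1/2.$$

On $U$ we have $Qh\le2Qg=2s(u-g)\le s$. Off $U$ we have $Qh\le0$. □

For each of these functions let $S_b=\{h>b\}$, and define a measure on the indices $2,\dots,n$ by

$$\nu_h(i)=\frac{\lambda_i}{2s|U|}\int_0^1\langle v_i,1_{S_b}\rangle^2\,db. \tag{4}$$

For any measure on the indices, let $F(t)$ be the mass of those with $\lambda_i\le t$, and $F(t-)$ the mass of those with $\lambda_i<t$. The idea of extracting many eigenvalues from the levels of one function comes from [6]. The measure (4) records where those eigenvalues lie.

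*Lemma 3:* The measures (4) have the following properties.

1) $\sum_h\nu_h(i)\le1$ for every $i$.
2) If every nonempty subset of $U$ has ratio at least $\phi$, then $\nu_h$ has total mass at least $\phi/(8s)$.
3) $\sum_i\nu_h(i)/\lambda_i\le1/(2s)$. In particular, $F(t)\le t/(2s)$.

*Proof:* Let $v=v_i$. In the following sums, $x\in S_b$ and $y\notin S_b$. We have

$$\lambda_i\langle v,1_{S_b}\rangle=\sum a_{xy}(v_x-v_y),\qquad \sum a_{xy}(h_x-h_y)=\langle Qh,1_{S_b}\rangle\le s|U|.$$

By the Cauchy–Schwarz inequality,

$$\lambda_i^2\langle v,1_{S_b}\rangle^2\le s|U|\sum a_{xy}\frac{(v_x-v_y)^2}{h_x-h_y}.$$

An edge appears in this sum for an interval of values $b$ of length $h_x-h_y$. Integration therefore bounds $2\lambda_i\nu_h(i)$ by the sum of $a_{xy}(v_x-v_y)^2$ over the edges meeting $U$. Each edge meets at most two supports, and the sum over all edges is $\lambda_i$. This proves 1).

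The total mass is $(2s|U|)^{-1}\int E(S_b)\,db\ge\phi\|h\|_1/(2s|U|)$, which gives 2). Part 3) follows from $\sum_i\langle v_i,1_{S_b}\rangle^2\le|U|$. □

Call a measure *$B$-regular* if

$$F(t')\le B\sqrt{t'/t}\,\bigl(F(t-)+1\bigr)\qquad\text{for }0<t\le t'\le\lambda_n. \tag{5}$$

The right side involves only the mass below $t$. A regular measure therefore cannot make up above a spectral gap for the growth it missed inside the gap.

*Lemma 4:* Each $\nu_h$ is $CL^2$-regular.

*Proof:* Let $X_\tau$ be the Markov chain with generator $-Q$, started from the stationary measure $m$. We write $\mathbb E$ and $\mathbb P$ without normalizing $m$. Put

$$D(\tau)=\mathbb E|h(X_\tau)-h(X_0)|=2\int_0^1\langle1_{S_b},(I-e^{-\tau Q})1_{S_b}\rangle\,db.$$

With $w(z)=(1-e^{-z})/z$, define

$$Z(T)=\frac{T\,D(1/T)}{4s|U|}=\sum_i\nu_h(i)\,w(\lambda_i/T).$$

The function $w$ is decreasing, and $\frac12\min(1,1/z)\le w(z)\le\min(1,1/z)$. Hence $Z$ is nondecreasing and $F(T)\le2Z(T)$. Lemma 3 gives $Z(s)\le1/2$.

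We first show that, for some $1\le\Gamma\le CL$,

$$Z(T')\le\Gamma\sqrt{T'/T}\,\bigl(Z(T)+1\bigr)\qquad\text{for }s\le T\le T'\le\lambda_n. \tag{6}$$

Let $K=\lceil T'/T\rceil$ and $\tau=1/(KT)$. For $1\le j\le K$, put

$$\xi_j=h(X_{j\tau})-h(X_{(j-1)\tau}),\qquad d_j=(e^{-\tau Q}h-h)(X_{(j-1)\tau}).$$

The $\xi_j-d_j$ are martingale differences bounded by 1. Since $Qh$ has mean zero, (3) gives $\|Qh\|_1\le2s|U|$. Therefore $\mathbb E\sum_j|d_j|\le2s|U|/T$. It follows that the martingale has $L^1$ norm at most

$$M=D(1/T)+\frac{2s|U|}{T}=\frac{4s|U|}{T}\Bigl(Z(T)+\frac12\Bigr).$$

Let $\Sigma=(\sum_j(\xi_j-d_j)^2)^{1/2}$, so that $\Sigma\le\sqrt K$. Burkholder's weak-type inequality for the square function [10] states that $\mathbb P(\Sigma>z)\le3M/z$ for all $z>0$.

All the $\xi_j$ vanish unless some $X_{j\tau}$ with $0\le j\le K$ lies in $U$. That event has measure at most $(K+1)|U|$. Taking $\epsilon=s/((K+1)T)$, we obtain

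$$\mathbb E\Bigl(\sum_j\xi_j^2\Bigr)^{1/2}\le\mathbb E\sum_j|d_j|+\epsilon(K+1)|U|+\int_\epsilon^{\sqrt K}\frac{3M}{z}\,dz\le CLM.$$

The last step uses $KT\le2\lambda_n$ and $T\ge s\ge\lambda_2$. By stationarity and the Cauchy–Schwarz inequality,

$$K\,D(\tau)=\mathbb E\sum_j|\xi_j|\le CL\sqrt K\,M.$$

Multiplying by $T/(4s|U|)$ bounds $Z(KT)$ and proves (6).

Now suppose $t\ge16\Gamma^2s$, and put $T=t/(16\Gamma^2)$. For $\lambda\ge t$ we have $w(\lambda/T)\le2(T/t)\,w(\lambda/t)$. Using (6),

$$Z(T)\le F(t-)+\frac{2T}{t}Z(t)\le F(t-)+\tfrac12\bigl(Z(T)+1\bigr).$$

Thus $Z(T)+1\le2(F(t-)+1)$. Another application of (6) gives

$$F(t')\le2Z(t')\le16\Gamma^2\sqrt{t'/t}\,\bigl(F(t-)+1\bigr).$$

Suppose instead that $t<16\Gamma^2s$. If $t'\ge s$, then (6) with $T=s$ gives $F(t')\le3\Gamma\sqrt{t'/s}\le12\Gamma^2\sqrt{t'/t}$. If $t'<s$, then $F(t')\le1/2$. □

### C. From Measures to Chains

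Fix $k$. A *class* is a nonempty set consisting of all indices $i\ge k$ whose eigenvalues lie in one interval $[2^a,2^{a+1})$, with $a$ an integer. There are at most $2L$ classes.

*Lemma 5:* Let $\psi>0$ and $B\ge1$. Suppose that each $i\ge k$ with $\lambda_i<\psi$ is given a $B$-regular measure $\nu_i$ such that

1) the measures given to any one class sum to at most 1 at every index;
2) $\nu_i$ has total mass at least $4L\psi/\lambda_i$; and
3) $F_i(\lambda_i)\le1$.

Then $\Phi_k^A\ge\psi$ for $A=16B^2$.

*Proof:* Put $J=2L$ and $\ell_i=\lceil\psi/\lambda_i\rceil\le2\psi/\lambda_i$. In order of index, cut $\ell_i$ consecutive blocks of mass $J$ from $\nu_i$, splitting atoms where necessary. Discard the first block.

All the measures together put mass at most $J$ on each index. Any $z$ blocks therefore meet at least $z$ indices. By Hall's theorem, we can choose distinct representative indices for all the blocks at once.

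For a given $i$, let $\mu_1=\lambda_i$, and for $p\ge2$ let $\mu_p$ be the eigenvalue representing block $p$. Then $F_i(\mu_p-)\le pJ$ for all $p$, and $F_i(\mu_q)>(q-1)J$ for $q\ge2$. In particular, $\mu_2>\lambda_i$ by 3). For $p<q$, regularity gives

$$qJ/2\le F_i(\mu_q)\le2BpJ\sqrt{\mu_q/\mu_p}.$$

So $i$ and its representatives form a chain with tolerance $16B^2$ and value at least $\psi$.

Now scan the indices $k,\dots,n$ in increasing order, skipping those already placed. If $\lambda_i<\psi$, use the chain just constructed for $i$. Its other members are still free, because representatives are distinct and come after $i$. If $\lambda_i\ge\psi$, use the chain $\{i\}$. □

*Theorem 1:* There is an absolute constant $C$ such that, for every connected graph, every $2\le k\le n$, and every $A\ge CL^4$,

$$\phi_k\le CL^2\,\Phi_k^A,\qquad \mathrm{rc}_k\le CL^2\sum_{i=2}^k\Phi_i^A. \tag{7}$$

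*Proof:* Consider a class with largest index $l$, and apply Lemma 2. At most $k-1$ of the $l$ supports contain a set of ratio less than $\phi_k$. At least $l-k+1$ supports remain, and the class has at most that many indices. Give each index of the class the measure (4) of a different remaining function.

For $i$ in the class we have $\lambda_i\le s\le2C_0L\lambda_i$. Lemmas 3 and 4 therefore give the hypotheses of Lemma 5, with $B=CL^2$ and $\psi=\phi_k/(64C_0L^2)$. This proves the first inequality. The second follows from Lemma 1. □

## IV. From Spectra to Graphs

In this section $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ is an arbitrary list. We construct graphs at both ends of the range between the bound of [1] and the bound (7).

### A. The Smallest Ratio Cut

The lower bound cannot be improved for any spectrum. The construction is a special case of the known nested bases of Soules [11], and is included for comparison.

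*Theorem 2:* There is a weighted graph with unit sizes and exactly the given spectrum for which $\mathrm{rc}_k=\lambda_1+\cdots+\lambda_k$ for every $k$.

*Proof:* For $2\le i\le n$, let $Q_i$ be the orthogonal projector onto the vectors supported on $\{i-1,\dots,n\}$ with sum zero. It is the Laplacian of a uniformly weighted clique. The ranges are nested, so $Q=\sum_i(\lambda_i-\lambda_{i-1})Q_i$ is a Laplacian with the given spectrum.

The indicators of $\{1\},\dots,\{k-1\},\{k,\dots,n\}$ span its first $k$ eigenvectors. The cost of this partition is the trace of $Q$ on that span. □

### B. The Largest Ratio Cut

A *leg* is a path $0,1,\dots,\ell$ with unit edge weights and positive sizes on $1,\dots,\ell$. Its eigenvalues are those of $Q$ on functions that vanish at 0.

*Lemma 6:* For every chain $\mu_1,\dots,\mu_\ell$ with tolerance $A$, there is a leg of total size $1/(\ell\mu_1)$ whose $p$th eigenvalue lies in $[\mu_p/C,\ CA\mu_p]$ for every $p$.

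*Proof:* Put

$$\sigma_p=p^2\max_{q\le p}\frac{\mu_q}{q^2}. \tag{8}$$

Then $\sigma_1=\mu_1$ and $\mu_p\le\sigma_p\le A\mu_p$. The numbers $t_p=p^2/\sigma_p$ are nonincreasing. Set $t_{\ell+1}=0$.

Let $X_1=\{\ell\}$. The points of $X_p$ divide $[0,\ell]$ into $p$ intervals. Obtain $X_{p+1}$ by adding the rounded midpoint of a longest interval. The shortest interval is always at least a third of the longest, so all lengths lie in $[\ell/(3p),3\ell/p]$. Define the sizes by

$$\|f\|^2=\frac1\ell\sum_{q=1}^\ell\frac{t_q-t_{q+1}}{q}\sum_{x\in X_q}f_x^2. \tag{9}$$

They are positive, and they sum to $t_1/\ell=1/(\ell\mu_1)$. Write $\mathcal E(f)=\sum_x(f_x-f_{x-1})^2$.

Suppose $f$ vanishes at 0 and on $X_{p-1}$, where $X_0$ is empty. Only the terms $q\ge p$ remain in (9). Each interval between these zeros (the whole leg if $p=1$) has length at most $C\ell/p$ and contains at most $Cq/p$ points of $X_q$. On such an interval, $f^2$ is at most its length times its share of $\mathcal E(f)$. Hence

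$$\|f\|^2\le Ct_p\,\mathcal E(f)/p^2=C\,\mathcal E(f)/\sigma_p.$$

These functions form a space of codimension $p-1$, so the $p$th eigenvalue is at least $\sigma_p/C$.

Next suppose $f$ vanishes at 0 and is linear on each interval of $X_p$. These functions form a space of dimension $p$, and

$$\mathcal E(f)\le\frac{Cp}{\ell}\sum_{x\in X_p}f_x^2.$$

On each interval, $|f|$ is at least half its maximum throughout the quarter next to a maximizing endpoint. Unless $f$ vanishes on the interval, that quarter contains at least $q/(Cp)$ points of $X_q$ for every $q\ge p$. Thus (9) gives

$$\|f\|^2\ge\frac{t_p}{C\ell p}\sum_{x\in X_p}f_x^2.$$

The $p$th eigenvalue is therefore at most $C\sigma_p$. □

*Theorem 3:* Let $2\le k\le n$ and $A\ge1$. Each of the following holds for some weighted tree with $n$ vertices, with vertex sizes, whose $i$th eigenvalue lies in $[\lambda_i/C,\ CA\lambda_i]$ for all $i$:

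$$\phi_k\ge\Phi_k^A;\qquad\qquad \mathrm{rc}_k\ge\frac1{1+\ln k}\sum_{i=2}^k\Phi_i^A.$$

Here $\Phi$ is computed from the given list, and the tree may depend on $k$.

*Proof:* Take an optimal partition in (2), and add the chains $\{2\},\dots,\{k-1\}$. Build a leg for each chain, and identify their endpoints 0 to form a center.

As the size of the center tends to infinity, its row in $Q$ tends to zero. The nonzero eigenvalues of the tree then tend to the eigenvalues of the legs. A sufficiently large center gives the required spectrum.

Among $k$ disjoint sets, one avoids both the center and the $k-2$ added one-vertex legs. In each leg that it meets, this set cuts weight at least 1 and has size at most $1/\Phi_k^A$. Hence $\phi_k\ge\Phi_k^A$.

For the second claim, choose $i\in\{2,\dots,k\}$ to maximize $(k-i+1)\Phi_i^A$. This maximum is at least $(1+\ln k)^{-1}\sum_j\Phi_j^A$. Use the tree just built, with $i$ in place of $k$. By Lemma 1, it has $\mathrm{rc}_k\ge(k-i+1)\phi_i$. □

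Take $A=CL^4$. Any spectral upper bound valid for all graphs with vertex sizes must hold for these trees. So if such a bound changes by at most a power of $L$ when the eigenvalues change by a factor $CL^4$, it can beat (7) by at most a power of $L$.

Theorem 2 also supplies a graph exactly cospectral with each tree, whose ratio cut equals the eigenvalue sum.

### C. Unit Sizes

Vertex sizes can be removed from Theorem 3 at the price of a constant factor and extra vertices. The extra eigenvalues are all copies of the largest eigenvalue $\Lambda$ of the tree.

Perturb and rescale so that the sizes are integers. Replace each vertex $x$ by a block of $m_x$ unit vertices, and spread each edge uniformly between the two blocks it joins. Add a clique to each block, weighted so that vectors of sum zero on the block have eigenvalue $\Lambda$. This is possible because no vertex has ratio above $\Lambda$.

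Suppose a set contains a fraction $u_x$ of block $x$. Its cut weight is at least each of

$$\sum_{\{x,y\}}a_{xy}|u_x-u_y|\qquad\text{and}\qquad\Lambda\langle u,1-u\rangle.$$

If its ratio is $r\le\Lambda/8$, then $\|(2u-1)_+\|_1\ge\langle u,2u-1\rangle\ge\frac34\|u\|_1$. Some level set $\{u>b\}$ with $b\ge1/2$ therefore has ratio at most $8r/3$ in the tree.

Disjoint sets give disjoint level sets, and every $\phi_i$ of the tree is at most $\Lambda$. So each $\phi_i$ decreases by at most a factor of 8.

## V. Spectral Analysis

### A. Evaluating the Bound

The search over partitions in (2) can be avoided. Fix $k$, and let $N(t)$ count the indices $i\ge k$ with $\lambda_i\le t$. For each starting value $t_0\in\{\lambda_k,\dots,\lambda_n\}$, put $t_b=4^bt_0$ and

$$x_0=N(t_0),\qquad x_b=\min\bigl\{2x_{b-1},\ x_{b-1}+N(t_b)-N(t_{b-1}/A)\bigr\}. \tag{10}$$

The count may double at each step, but only as far as nearby eigenvalues allow. It reaches its final value $x_\infty$ after $O(L+\log A)$ steps. Define

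$$\Theta_k^A=\min_{t_0}\ t_0\,x_\infty/x_0.$$

*Theorem 4:* For $2\le k\le n$ and $A\ge1$,

$$\Phi_k^A\le2\sqrt A\,\Theta_k^A,\qquad \Theta_k^A\le64L\sqrt A\,\Phi_k^{256A}.$$

*Proof:* Fix $t_0$ and an optimal partition in (2). Consider the chains with $\mu_1\le t_0$, and let $\ell_*$ be their total length. By (1), such a chain has at most

$$\sqrt{At_0/\mu_1}\le\sqrt A\,t_0\,\ell/\Phi_k^A$$

elements not exceeding $t_0$. Summing over the chains gives $x_0\le\sqrt A\,t_0\,\ell_*/\Phi_k^A$.

Let $y_b$ be the number of these chains plus the number of their values $\sigma_p$ from (8) that are at most $t_b$. Then $y_0\le2x_0$.

Since $\sigma_p/p^2$ is nondecreasing, a chain with $p$ values up to $t$ has at most $2p+1$ values up to $4t$. Thus $y_b\le2y_{b-1}$. Since $\mu_p\le\sigma_p\le A\mu_p$, we also have $y_b-y_{b-1}\le N(t_b)-N(t_{b-1}/A)$. Induction gives $y_b\le2x_b$. Hence $\ell_*\le2x_\infty$, which proves the first inequality.

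For the second, let $t_0$ be the largest eigenvalue of a class. For each $b\ge1$, spread mass $(x_b-x_{b-1})/x_0$ uniformly over the indices $i\ge k$ with $\lambda_i\in(t_{b-1}/A,t_b]$. The resulting measure satisfies

- $F(t-)+1\ge x_b/x_0$ if $t_b<t$ or $b=0$; and
- $F(t')\le x_b/x_0$ if $t_b\ge At'$.

Since $x_b$ at most doubles at each step, the measure is $4\sqrt A$-regular and $F(t_0)\le2\sqrt A$.

Divide this measure by $4\sqrt A$, and give a copy to each index of the class. There are at most $x_0$ copies, and each eigenvalue lies in at most $2+\log_4A\le4\sqrt A$ of the intervals. So conditions 1) and 3) of Lemma 5 hold.

Put $\psi=\Theta_k^A/(64L\sqrt A)$. If $\lambda_i<\psi$, then $t_0<2\lambda_i\le\Theta_k^A/2$. The total mass is then at least

$$\frac{\Theta_k^A/t_0-1}{4\sqrt A}\ge\frac{4L\psi}{\lambda_i}.$$

Lemma 5 completes the proof. □

### B. Comparison with Earlier Bounds

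Let $k\le l<n$. By (1), a chain with exactly $p\ge1$ indices up to $l$ has length

$$\ell\le2p\sqrt{A\lambda_n/\lambda_{l+1}}. \tag{11}$$

The reciprocals of its eigenvalues sum to at most $2A/\mu_1\le2A\ell/\Phi_k^A$. Summing over chains and applying Theorem 1 gives

$$\phi_k\le CL^8\sqrt{\frac{\lambda_n}{\lambda_{l+1}}}\cdot\frac{l-k+1}{\sum_{i=k}^l1/\lambda_i}.$$

Up to powers of $L$, this recovers the inequalities listed in the introduction.

The chain that starts at $k$ has $p\le\sqrt{A\lambda_l/\lambda_k}$. Substituting this into (11) gives a bound of a different kind:

$$\phi_k\le CL^6\sqrt{\lambda_k\lambda_n\,\frac{\lambda_l}{\lambda_{l+1}}}. \tag{12}$$

The position of the gap does not enter.

For an example, let $1/\epsilon$ be a large integer. Take the nonzero eigenvalues to be $p^2\epsilon^6$ for $1\le p\le1/\epsilon$, followed by $\epsilon^{-6}$ copies of $\epsilon^4$ and a final eigenvalue 1. The resulting orders of magnitude for $\mathrm{rc}_2$ are as follows.

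| Bound | Order |
|---|---|
| Cheeger's inequality | $\epsilon^3$ |
| Two-way inequality of [6], best $l$ | $\epsilon^3$ |
| Multiway inequality of [6], best indices | $\epsilon^4$, up to logarithms |
| Theorem 5 below | $\epsilon^5$ |
| Tree of Theorem 3, with $A=1$ | at least $\epsilon^5$ |
| Graph of Theorem 2 | $\epsilon^6$ |

### C. A Gap Inequality Without Logarithms

For $k=2$, the factor $L^6$ in (12) can be removed. The proof smooths a set and then thresholds it, as in the scheme of [12].

The operator $Q_T=T(I-R_T)$ is the Laplacian of a weighted graph on $V$ with the same sizes. Its eigenvalues are $T\lambda_i/(T+\lambda_i)$, and its vertices have ratio at most $T$. Let $E_T$ denote cut weight in this graph.

*Lemma 7:* For every set $S$ and all $0<T\le T'$, there is a set $S'$ with

$$|S\triangle S'|\le9E_T(S)/T,\qquad E_{T'}(S')\le18\sqrt{T'/T}\,E_T(S).$$

*Proof:* Let $h=R_T1_S$. Expansion in eigenvectors gives

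$$E_T(S)=\langle h,Qh\rangle+T\|h-1_S\|^2.$$

So the set $W=\{|h-1_S|\ge1/3\}$ has size at most $9E_T(S)/T$. For $1/3<b<2/3$, the set $\{h>b\}$ agrees with $S$ outside $W$.

In the graph of $Q_{T'}$, the edges meeting $W$ have total weight at most $T'|W|$. Any other edge cut by one of these level sets has $|h_x-h_y|\ge1/3$. Since $\langle h,Q_{T'}h\rangle\le E_T(S)$, the Cauchy–Schwarz inequality yields

$$\int_{1/3}^{2/3}E_{T'}(\{h>b\})\,db\le\sqrt{T'|W|E_T(S)}+3E_T(S)\le6\sqrt{T'/T}\,E_T(S).$$

Some level $b$ is therefore suitable. □

*Theorem 5:* For every connected graph and every $2\le l<n$,

$$\mathrm{rc}_2\le C\sqrt{\lambda_2\lambda_n\,\frac{\lambda_l}{\lambda_{l+1}}}.$$

*Proof:* Put $t=K\lambda_l$ and $t'=\lambda_{l+1}$, where $K$ is a large absolute constant. The constants below do not depend on $K$. If $t'<t$, Cheeger's inequality suffices, so assume $t\le t'$.

Let $P$ project onto $v_1,\dots,v_l$, and define

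$$\alpha(S)=\|Q^{1/2}P1_S\|,\qquad \beta(S)=\|(I-P)1_S\|.$$

Let $\delta(S)$ be the distance from $1_S$ to the constants. The cost of the partition $\{S,V\setminus S\}$ is $E(S)/\delta(S)^2$.

Choose a nonempty proper set $S$ that minimizes

$$\rho=\bigl(\alpha+16\sqrt t\,\beta\bigr)/\delta.$$

For every set, both $\alpha^2$ and $t\beta^2$ are at most $2E_t$. Cheeger's inequality for $Q_t$ therefore gives

$$\rho^2\le C\sqrt{t\lambda_2}\le Ct/\sqrt K. \tag{13}$$

In particular, $\rho\le\sqrt t$ when $K$ is large.

Apply Lemma 7 to $S$ with $T=t'/144^2$ and $T'=t'$. Below, $\alpha,\beta,\delta$ without an argument refer to $S$. We have $E_T(S)\le\alpha^2+T\beta^2$ and $E_{t'}(S')\ge t'\beta(S')^2/2$. Hence

$$d:=\|1_S-1_{S'}\|\le3\beta+\frac{C\alpha}{\sqrt{t'}},\qquad \beta(S')\le\frac\beta2+\frac{C\alpha}{\sqrt{t'}}.$$

Also, $\alpha(S')\le\alpha+\sqrt t\,d$ and $\delta(S')\ge\delta-d$. The minimality of $\rho$ gives

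$$0\le\alpha(S')+16\sqrt t\,\beta(S')-\rho\,\delta(S')\le\sqrt t\Bigl(-2\beta+\frac{C\alpha}{\sqrt{t'}}\Bigr).$$

The first inequality holds trivially if $S'$ is empty or equals $V$. Thus $t'\beta^2\le C\alpha^2$, and

$$E_{t'}(S)\le\alpha^2+t'\beta^2\le C\rho^2\delta^2.$$

Finally, apply Lemma 7 to $S$ with $T=t'$ and $T'=\lambda_n$, obtaining a set $S''$. By (13), $|S\triangle S''|\le\delta^2/4$ when $K$ is large. So $\delta(S'')\ge\delta/2$. Since $E\le2E_{\lambda_n}$,

$$\mathrm{rc}_2\le\frac{E(S'')}{\delta(S'')^2}\le C\sqrt{\lambda_n/t'}\,\rho^2\le C\sqrt{\lambda_2\lambda_n\,t/t'}.\qquad\square$$

## VI. Conclusion

The spectrum of a connected graph confines its $k$-way ratio cut between $\sum_{i\le k}\lambda_i$ and $CL^2\sum_{i=2}^k\Phi_i^A$, with $A=CL^4$. The lower end is attained for every spectrum. The upper end is attained within a power of $L$ by a tree with vertex sizes whose spectrum agrees within a power of $L$. Up to these factors, chains of eigenvalues are the only reason the eigenvalue sum can underestimate the ratio cut.

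The powers of $L$ have not been optimized, and (7) is informative only when $\lambda_n/\lambda_2$ exceeds a power of $\log n$. It remains open whether the tolerance $A$ can be an absolute constant, and how large the ratio cut can be when the eigenvalues are prescribed exactly.
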